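# WEIGHT-DEPENDENT SUFFICIENCY AND THE SOLVABILITY OF WEIGHTED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed weight vector $w\ge0$ we characterize the linear weighted complementarity problems whose solution set is convex for every right-hand side. We do the same for the property that all KKT points of the associated optimization problem are solutions. The resulting classes of $w$-column and $w$-row sufficient matrices are the classical ones for $w=0$, and both equal $P_0$ for $w>0$. We then determine the complexity of deciding solvability, for rational data and with membership in the class promised. For $w$-row sufficient matrices and weights in $\{0,1\}$ the problem is complete for the existential theory of the reals. For $w$-column sufficient matrices, and already for $P_0$-matrices with unit weights, it is polynomial-time Turing equivalent to a special $P$-matrix linear complementarity problem. The matrix of that problem is a $P_0$-matrix plus a positive diagonal, and the diagonal and the right-hand side are given by arithmetic circuits. The main tool is a tangent algorithm for regularized $P_0$ problems whose number of subproblems is linear in the dimension and doubly logarithmic in the conditioning and the accuracy.

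**Key words.** weighted complementarity, sufficient matrix, $P_0$-matrix, regularization, PosSLP

**AMS subject classifications.** 90C33, 90C60, 68Q17

## 1. Introduction

The weighted complementarity problem (wCP) was introduced by Potra [16] as a model for equilibria. In [17] he extended to it the theory of sufficient linear complementarity problems (LCP) of Cottle, Pang and Venkateswaran [6]. He showed that column sufficiency makes the solution set convex, that row sufficiency makes every KKT point of an associated optimization problem a solution, and that a sufficient, strictly feasible problem is solvable.

The definition of sufficiency does not involve the weight vector. This paper asks which matrices have the first two properties for a *given* weight vector, and how hard it is to decide solvability for those matrices.

For zero weights much is known. A row sufficient LCP is solvable whenever it is feasible [6], while solvability is NP-complete for $P_0$-matrices [12]. A $P$-matrix LCP always has a unique solution, and Megiddo [15] observed that finding it is not NP-hard unless NP = coNP. For positive weights, the link between $P_0$ and uniqueness goes back to Sandberg and Willson [18] and Kojima et al. [12]. Chi, Gowda and Tao [4] proved existence under an $R_0$ condition and a degree condition. The recent algorithms of E.-Nagy and Végh [7] and of Ma, Végh and Vladu [13] need a finite handicap, and hence sufficiency. We know of no earlier classification of weighted solvability beyond that class.

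In Section 2 we answer the first question by defining $w$-column and $w$-row sufficiency. This supplies the converse of the convexity theorem of [17] for every weight vector. It also corrects one implication of [17, Theorem 2.1], according to which the KKT property would not depend on $w$.

Our main result is the answer to the second question. For rational problems in standard form, with the matrix promised to lie in the stated class, deciding solvability has the following complexity.

| class | $w=0$ | $w>0$ | arbitrary $w\ge0$ |
|---|---|---|---|
| $w$-row sufficient | polynomial [6] | shifted LCP | $\exists\mathbb R$-complete |
| $w$-column sufficient | $P$-matrix LCP | shifted LCP | shifted LCP |
| $P_0$ | NP-complete [12] | shifted LCP | $\exists\mathbb R$-complete |

The name of a problem stands for polynomial-time Turing equivalence with it. A *shifted LCP* has the matrix $M+\operatorname{diag}(d)$, where $M$ is an explicit $P_0$-matrix, while $d>0$ and the right-hand side are given by arithmetic circuits. In the entries so marked, both answers have short certificates that can be checked in polynomially many exact arithmetic operations and comparisons. Thus row sufficiency, which makes the unweighted question easy, leaves the weighted one as hard as it can be, and column sufficiency is the property that limits its difficulty.

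The obstacle to the upper bound is that a $P_0$ problem can have solutions of doubly exponential size. In Section 3 we replace the hyperbolas $x_is_i=w_i$ by tangents, as in Kelley's method [11]. Piecewise linear refinement also underlies the work of Hochbaum and Shanthikumar [9] on separable convex programs, but here there is no convex objective and no useful proximity bound. We show instead that every inaccurate subproblem performs a bisection step or a Newton step on some coordinate. Section 4 contains the reductions.

**Conventions.** Products and quotients of vectors are componentwise, and $e$ is the vector of ones. We write $u^+=\max(u,0)$, $u^-=\max(-u,0)$, and $[u;v]$ for column concatenation. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. We put $\mathcal W=\{i:w_i>0\}$, and the components of $w/x$ outside $\mathcal W$ are zero.

## 2. Sufficiency with respect to a weight vector

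Given $Q,R\in\mathbb R^{n\times n}$, $a\in\mathbb R^n$ and $w\in\mathbb R^n_+$, the horizontal wCP is
$$xs=w,\qquad Qx+Rs=a,\qquad x,s\ge0. \tag{2.1}$$
The optimization problem associated with it in [17] minimizes $x^Ts-\sum_{i\in\mathcal W}w_i\log x_is_i$ subject to the linear constraints of (2.1). A KKT point is a feasible point with $x_i,s_i>0$ on $\mathcal W$ for which there are $p,p'\ge0$ such that
$$[\,s-w/x-p\,;\,x-w/s-p'\,]\in\operatorname{Ran}[Q^T;R^T],\qquad px=p's=0. \tag{2.2}$$

### 2.1. Two characterizations

DEFINITION 2.1. *A vector $[u;v]$ is $w$-admissible if, for each $i\in\mathcal W$, the numbers $u_i,v_i$ are both zero or both nonzero. The pair $(Q,R)$ is $w$-column sufficient if every $w$-admissible $[u;v]\in\operatorname{Ker}[Q,R]$ with $uv\le0$ has $uv=0$. It is $w$-row sufficient if every $w$-admissible $[u;v]\in\operatorname{Ran}[Q^T;R^T]$ with $uv\ge0$ has $uv=0$.*

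For $w=0$ these are the usual notions. In the next two proofs, the "if" parts and the treatment of zero weights follow [6, 17].

THEOREM 2.2. *Fix $w\ge0$. The solution set of (2.1) is convex for every $a$ if and only if $(Q,R)$ is $w$-column sufficient.*

*Proof.* Let $[x;s]$ and $[x';s']$ be solutions, with difference $[u;v]$. On $\mathcal W$ we have $v_i=-w_iu_i/(x_ix_i')$, and elsewhere $u_iv_i=-x_is_i'-x_i's_i$. Hence $[u;v]$ is a $w$-admissible element of the kernel with $uv\le0$. The identity
$$(x'+tu)(s'+tv)=w-t(1-t)uv$$
shows that the segment between the two solutions consists of solutions exactly when $uv=0$.

It remains to show that every $w$-admissible kernel vector with $uv\le0$ is the difference of two solutions for some $a$. For $i\notin\mathcal W$ take $(x_i,s_i,x_i',s_i')=(u_i^+,v_i^+,u_i^-,v_i^-)$. For $i\in\mathcal W$ with $u_i=v_i=0$, take all four numbers equal to $\sqrt{w_i}$. For the remaining indices choose $x_i,x_i'>0$ with
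$$x_i-x_i'=u_i,\qquad x_ix_i'=-w_iu_i/v_i>0,$$
and put $s_i=w_i/x_i$, $s_i'=w_i/x_i'$. Then $s-s'=v$, and both points solve (2.1) with $a=Qx+Rs$. ∎

THEOREM 2.3. *Fix $w\ge0$. All KKT points solve (2.1), for every $a$, if and only if $(Q,R)$ is $w$-row sufficient.*

*Proof.* Let $[u;v]$ be the vector in (2.2). On $\mathcal W$ the multipliers vanish, so that
$$(u_i,v_i)=(x_is_i-w_i)(1/x_i,\,1/s_i).$$
Elsewhere $u_iv_i=x_is_i+p_ip_i'$. Thus $[u;v]$ is $w$-admissible and $uv\ge0$. Moreover, $uv=0$ implies $xs=w$.

Conversely, let $[u;v]$ violate $w$-row sufficiency. After a change of sign we may assume that $u_j,v_j>0$ for some $j$. For $i\notin\mathcal W$ take $(s_i,p_i,x_i,p_i')=(u_i^+,u_i^-,v_i^+,v_i^-)$. For $i\in\mathcal W$ take $p_i=p_i'=0$. If $u_i=v_i=0$, put $x_i=s_i=\sqrt{w_i}$. Otherwise put $s_i=t|u_i|$ and $x_i=t|v_i|$, where $t>0$ solves
$$t-\frac{w_i}{t\,u_iv_i}=\operatorname{sign}u_i.$$
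This gives a KKT point for $a=Qx+Rs$, and $x_js_j>w_j$. ∎

### 2.2. The standard form

For $(Q,R)=(M,-I)$ and $a=-q$, problem (2.1) becomes
$$xs=w,\qquad s=Mx+q,\qquad x,s\ge0, \tag{2.3}$$
and we apply the terms of Definition 2.1 to $M$.

Recall that $M$ is a $P_0$-matrix ($P$-matrix) if its principal minors are nonnegative (positive). Each of the following conditions is equivalent to $M\in P_0$ (see [5, 12]):

- every $u\ne0$ has an index $i$ with $u_i\ne0$ and $u_i(Mu)_i\ge0$;
- $M+D$ is nonsingular for every positive diagonal matrix $D$;
- $M+D$ is a $P$-matrix for every such $D$.

COROLLARY 2.4. *For $w>0$, the $w$-column sufficient matrices and the $w$-row sufficient matrices are exactly the $P_0$-matrices. For every $w\ge0$, both classes are contained in $P_0$.*

*Proof.* For $w>0$, the vector $[u;Mu]$ violates the column condition exactly when $u\ne0$ and $(M+D)u=0$ for some positive diagonal $D$. The same holds for $[M^Ty;-y]$, the row condition and $M^T+D$. A vector that is admissible for positive weights is admissible for all weights. ∎

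By the proof of Theorem 2.2, problem (2.3) has at most one solution if $M\in P_0$ and $w>0$. Consider
$$M=\begin{pmatrix}0&0\\-1&0\end{pmatrix},\qquad w=e.$$
This $P_0$-matrix is not row sufficient, as $y=e$ shows, although every KKT point is a solution for every $q$. Hence the implication (ii) ⇒ (i) of [17, Theorem 2.1] fails. Its proof assigns positive multipliers to inactive constraints. The example is also strictly feasible but unsolvable for $q=e$, so the solvability criterion of [17] does not extend to the larger classes.

Restricting attention to (2.3) loses nothing for $w$-column sufficient pairs. For such a pair $Q-R$ is nonsingular. By linearity of the determinant, its columns can be replaced one at a time by the corresponding column of $Q$ or of $-R$ while keeping it nonsingular. Exchanging $x_i$ and $s_i$ where necessary and solving for $s$ gives (2.3) in polynomial time, with a $w$-column sufficient matrix.

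### 2.3. Regularization

For a $P$-matrix, (2.3) has exactly one solution for every $q$ and every $w\ge0$ [4]. Given $M\in P_0$ and $0<\delta\le1$, let $[x(\delta);s(\delta)]$ be the solution for the matrix $M+\delta I$, and put
$$\theta=\frac{\delta}{2+2\|M\|}. \tag{2.4}$$

LEMMA 2.5. *If $M\in P_0$, then every $u\ne0$ has an index $i$ such that*
$$|u_i|\ge\theta^{n-1}\|u\|,\qquad u_i(Mu)_i\ge-\delta u_i^2/2.$$

*Proof.* Assume $\|u\|=1$. One of the $n$ intervals $[\theta^{j+1},\theta^j)$, $0\le j<n$, contains none of the numbers $|u_i|$. Let $\bar u$ be obtained from $u$ by setting to zero the components of modulus less than $\theta^j$. There is an $i$ with $\bar u_i\ne0$ and $\bar u_i(M\bar u)_i\ge0$. For this index
$$|(M(u-\bar u))_i|\le\|M\|\theta^{j+1}\le\delta|u_i|/2.\qquad∎$$

Applied to $u=x(\delta)$, the lemma gives $w_i\ge\delta u_i^2/2-|q_i|u_i$. Therefore
$$\|x(\delta)\|\le\theta^{-n}(1+\|w\|+\|q\|),\qquad x_i(\delta)\ge\frac{w_i}{(1+\|M\|)\|x(\delta)\|+\|q\|}\quad(i\in\mathcal W). \tag{2.5}$$

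Facchinei and Kanzow [8] proved boundedness of regularized solutions for $P_0$ complementarity problems with a nonempty bounded solution set. In the next theorem the solution set may be unbounded.

THEOREM 2.6. *Let $M$ be $w$-column sufficient. If (2.3) is solvable, then $x(\delta)$ is bounded on $(0,1]$. Otherwise $\|x(\delta)\|\to\infty$ as $\delta\to0$.*

*Proof.* Every accumulation point as $\delta\to0$ solves (2.3), which proves the second statement.

Suppose that $[x^*;s^*]$ is a solution and that $x^k=x(\delta_k)$ satisfies $\|x^k\|\to\infty$. By (2.5), $\delta_k\to0$. We may assume that each $x_i^k$ converges in $[0,\infty]$. Put
$$u^k=x^k-x^*,\qquad v^k=s(\delta_k)-s^*.$$
Then $u^kv^k\le0$ and $Mu^k=v^k-\delta_kx^k$. Let
$$\alpha=\{i:x_i^k\to\infty\}\ne\emptyset,\qquad \beta=\{i\in\mathcal W:x_i^k\to0\}.$$

Let $i\notin\alpha\cup\beta$. Along a subsequence, $(u_i^k,v_i^k)$ stays in a fixed polyhedral cone $C_i\subset\mathbb R^2$, chosen as follows. For $i\notin\mathcal W$ it is the closed second or fourth quadrant. For $i\in\mathcal W$ we have $v_i^k=-w_iu_i^k/(x_i^kx_i^*)$, where the factor $w_i/(x_i^kx_i^*)$ has a finite positive limit. We can therefore take a cone whose nonzero elements all have a negative product of coordinates.

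For these indices $x_i^k$ is bounded, so $(u_i^k,(Mu^k)_i)$ is within $O(\delta_k)$ of $C_i$. By Hoffman's theorem [10], the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the residual. Hence there are vectors $\hat u^k=u^k+O(\delta_k)$ with
$$(\hat u_i^k,(M\hat u^k)_i)\in C_i\qquad(i\notin\alpha\cup\beta).$$

For $i\in\alpha$ and large $k$ we have $\hat u_i^k>0$ and $v_i^k\le0$, so that
$$(M\hat u^k)_i\le-\delta_k\bigl(x_i^k-O(1)\bigr)<0.$$
For $i\in\beta$ we have $\hat u_i^k\to-x_i^*<0$ and $(M\hat u^k)_i\to\infty$. Thus $[\hat u^k;M\hat u^k]$ violates $w$-column sufficiency for large $k$. ∎

## 3. A tangent algorithm for regularized problems

Throughout this section $M\in P_0$, $w\ge0$ and $0<\delta\le1$. We write $x^*=x(\delta)$ and $s^*=s(\delta)$.

### 3.1. The subproblem

For each $i\in\mathcal W$ let $\mathcal T_i$ be a finite set of positive numbers. The tangents to $t\mapsto w_i/t$ at these points define
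$$\phi_i(t)=\max\Bigl\{0,\ \max_{p\in\mathcal T_i}\frac{w_i(2p-t)}{p^2}\Bigr\}.$$
For $i\notin\mathcal W$ put $\mathcal T_i=\emptyset$ and $\phi_i=0$. With $\phi(x)=(\phi_i(x_i))_i$, the subproblem is
$$s=(M+\delta I)x+q,\qquad x\ge0,\qquad s\ge\phi(x),\qquad x\,(s-\phi(x))=0. \tag{3.1}$$

LEMMA 3.1. *Problem (3.1) is equivalent to an LCP of dimension at most $\sum_i(|\mathcal T_i|+1)$. Its matrix is the sum of a positive diagonal matrix and a $P_0$-matrix whose entries are entries of $M$. In particular, (3.1) has a unique solution.*

*Proof.* The conditions (3.1) say that $x_i=g_i((Mx+q)_i)$ for all $i$, where
$$g_i(t)=\max\Bigl\{0,\ -\frac t\delta,\ \max_{p\in\mathcal T_i}\frac{2w_ip-p^2t}{w_i+\delta p^2}\Bigr\}.$$
This function is convex and piecewise linear, and it vanishes for large $t$. Hence
$$g_i(t)=\sum_j(\gamma_{ij}-t)^+/d_{ij},\qquad d_{ij}>0,$$
with one term for each of its at most $|\mathcal T_i|+1$ breakpoints.

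Denote the terms of this sum at $t=(Mx+q)_i$ by $\lambda_{ij}$. Let $E$ be the matrix with $(E\lambda)_i=\sum_j\lambda_{ij}$. Then (3.1) holds exactly when $x=E\lambda$, where $\lambda$ solves the LCP with matrix $E^TME+\operatorname{diag}(d)$ and right-hand side $E^Tq-\gamma$. A principal submatrix of $E^TME$ either has two equal rows or is a principal submatrix of $M$. Thus $E^TME\in P_0$. ∎

LEMMA 3.2. *Let $[x;s]$ solve (3.1), and suppose that $(x_i-x_i^*)(s_i-s_i^*)>0$. Then $i\in\mathcal W$ and*
$$0<1-\frac{x_i}{x_i^*}<\Bigl(1-\frac p{x_i^*}\Bigr)^2\qquad\text{for all }p\in\mathcal T_i. \tag{3.2}$$

*Proof.* We have $x_i,s_i\ge0$ and $x_is_i=x_i\phi_i(x_i)\le w_i=x_i^*s_i^*$. The two differences therefore cannot both be positive. Hence $x_i<x_i^*$ and $s_i<s_i^*$, which implies $w_i>0$. Finally,
$$\frac{w_i}{x_i^*}>s_i\ge\frac{w_i(2p-x_i)}{p^2},$$
and this rearranges to the second inequality in (3.2). ∎

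### 3.2. The algorithm

We cannot tell which index satisfies the hypothesis of Lemma 3.2, so we refine all coordinates and keep all earlier tangents.

**Tangent Algorithm**

Given an integer $m\ge0$:

1. For $i\in\mathcal W$ set $\mathcal K_i\leftarrow\{-2^m,2^m\}$ and $\mathcal T_i\leftarrow\{2^k:k\in\mathcal K_i\}$.
2. Repeat the following steps $4n(m+1)+1$ times.
   - Solve (3.1) and record its solution $x$.
   - *Newton step.* For each $i\in\mathcal W$ with $x_i>0$, add $x_i$ to $\mathcal T_i$.
   - *Bisection step.* For each $i\in\mathcal W$, if $2^k\le x_i<2^{k'}$ for consecutive elements $k<k'$ of $\mathcal K_i$ with $k'-k>1$, add $(k+k')/2$ to $\mathcal K_i$ and $2^{(k+k')/2}$ to $\mathcal T_i$.
3. Return the componentwise median $\tilde x$ of the recorded vectors.

### 3.3. The computational complexity of the algorithm

THEOREM 3.3. *Let $H=2^{2^m}$. Assume that $\theta^{1-n}\le H$ and that $H^{-1}\le x_i^*<H$ for $i\in\mathcal W$. Then the Tangent Algorithm returns a vector with $\|\tilde x-x^*\|\le1/H$. It solves $4n(m+1)+1$ problems of the kind described in Lemma 3.1, each of dimension $O(n^2(m+1))$. The number of its other arithmetic operations and comparisons is polynomial in $n$ and $m$.*

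*Proof.* Each $\mathcal T_i$ gains at most two points per iteration, and each power of two is obtained in $O(m+1)$ operations. Only the error bound needs proof.

Call an iteration bad if $u=x-x^*$ has $\|u\|>1/H$. Charge it to an index $i$ given by Lemma 2.5. Then
$$u_i(s_i-s_i^*)=u_i(Mu)_i+\delta u_i^2>0,$$
so Lemma 3.2 applies. Moreover $|u_i|>H^{-2}$, and hence
$$1-x_i/x_i^*>H^{-3}. \tag{3.3}$$

Fix $i\in\mathcal W$, and let $k<k'$ be the consecutive elements of the current set $\mathcal K_i$ with $2^k\le x_i^*<2^{k'}$. The gap $k'-k$ is a power of two, starts at $2^{m+1}$, and never increases. When $i$ is charged, (3.2) with $p=2^k$ gives $2^k<x_i<x_i^*$. The bisection step then halves this gap unless it already equals one. After $m+1$ charges we therefore have
$$\rho_i:=\min_{p\in\mathcal T_i}|1-p/x_i^*|\le1/2.$$

The number $\rho_i$ never increases. By (3.2) and the Newton step, each further charge replaces it by at most its square. At the $j$th further charge we thus have $1-x_i/x_i^*<2^{-2^j}$. Together with (3.3) this gives $2^j<3\cdot2^m$, so that $j\le m+1$.

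Each index is charged at most $2(m+1)$ times, so at most $2n(m+1)$ iterations are bad. More than half of the recorded vectors lie within $1/H$ of $x^*$, and so does their median. ∎

## 4. The complexity of deciding solvability

From now on the data of (2.3) are rational and written in binary, and *reduces* refers to polynomial-time Turing reductions. Membership of a matrix in a class is a promise, which all our reductions respect.

A *circuit* is a straight-line program that starts from $1$ and uses $+,-,\times,/$, never dividing by zero. PosSLP is the problem of deciding whether a division-free circuit has a positive value [2]. By keeping numerators and denominators separately, a PosSLP oracle gives the sign of any circuit. In the same way, a nonzero value of a circuit of length $\ell$ has modulus between $2^{-2^{O(\ell)}}$ and $2^{2^{O(\ell)}}$.

DEFINITION 4.1. *An instance of the shifted LCP consists of a rational $P_0$-matrix $M$, written in binary, and circuits for vectors $d>0$ and $q$. The task is to find the support of the unique solution $x$ of*
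$$s=Mx+dx+q,\qquad xs=0,\qquad x,s\ge0. \tag{4.1}$$

Gaussian elimination turns the support into a circuit of polynomial length for $x$. The case $n=1$, $M=0$, $d=1$ contains PosSLP. The ordinary $P$-matrix LCP is also a special case, because a rational $P$-matrix $A$ satisfies $A-\delta I\in P_0$ for a computable $\delta>0$ of polynomial length.

### 4.1. The upper bound

We use the following consequence of quantifier elimination.

LEMMA 4.2. *There is a polynomial $\pi$ with the following property. Consider a system of equations and weak or strict inequalities of degree at most two, with rational coefficients and total length $L$. If the projection $\Omega$ of its solution set on one coordinate is bounded, then $|t|\le2^{2^{\pi(L)}}$ for all $t\in\Omega$.*

*Proof.* By [3, Theorem 14.16], $\Omega$ is defined by sign conditions on integer polynomials in one variable whose coefficients have $2^{L^{O(1)}}$ bits. If $\Omega$ is nonempty, its supremum and infimum are roots of nonzero polynomials among these. Cauchy's bound on roots gives the result. ∎

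THEOREM 4.3. *Deciding the solvability of (2.3), for $w\ge0$ and $w$-column sufficient $M$, reduces to the shifted LCP.*

*Proof.* Apply Lemma 4.2 to $\{e^Tx(\delta):0<\delta\le1\}$. By Theorem 2.6 we obtain a number $G=2^{2^{k}}$, with $k$ polynomial in the input length, such that
$$\text{(2.3) solvable}\ \Longrightarrow\ e^Tx(\delta)\le G\quad\text{for all }\delta\in(0,1].$$
Next apply the lemma to
$$\{1/\delta:\ 0<\delta\le1,\ e^Tx(\delta)\le G+3\},$$
expressing $G$ by $k$ squarings with additional variables. By Theorem 2.6 this set is bounded if (2.3) is unsolvable. We obtain $\delta_0=2^{-2^{k'}}$, with $k'$ polynomial, such that
$$\text{(2.3) unsolvable}\ \Longrightarrow\ e^Tx(\delta_0)>G+3.$$
Both $k$ and $k'$ are computed from the input length alone.

By (2.4) and (2.5), the hypotheses of Theorem 3.3 hold for $\delta=\delta_0$ with a polynomially bounded $m$, and we may take $H\ge n$. Run the Tangent Algorithm, recording all arithmetic operations in one circuit. The oracle performs the comparisons and, by Lemma 3.1, solves the subproblems. The circuit has polynomial length, and (2.3) is solvable if and only if $e^T\tilde x\le G+1$. ∎

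COROLLARY 4.4. *As a promise problem, the problem of Theorem 4.3 belongs to $\mathrm{UP}^{\mathrm{PosSLP}}\cap\mathrm{coUP}^{\mathrm{PosSLP}}$. That is, the correct answer has exactly one certificate of polynomial length, verifiable in polynomial time with a PosSLP oracle, and the wrong answer has none.*

*Proof.* The certificate is the list of oracle answers. A proposed support in (4.1) is checked by solving a linear system and testing signs, and exactly one support passes. ∎

### 4.2. The lower bounds

A *chain* is a system
$$y_j\,\ell_j(y_1,\dots,y_{j-1})=1,\qquad y_j>0,\qquad j=1,\dots,J,$$
where the $\ell_j$ are affine with rational coefficients. It is a wCP with unit weights and a strictly lower triangular matrix. Simulating multiplication by reciprocals, as we do next, is a standard device (see [1]).

LEMMA 4.5. *From a circuit one can construct in polynomial time a chain with exactly one solution, together with affine functions of that solution that give the values of all gates.*

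*The same holds for a division-free circuit with real inputs written as $t_k-t_k'$, where $t,t'\ge0$. All affine functions may then also depend on $t,t'$, and the chain has exactly one solution for each $t,t'\ge0$.*

*Proof.* We represent each value as a difference of two affine functions that are positive at the solution, starting with $1=2-1$ and $(1+t_k)-(1+t_k')$. Sums and differences need no new variables.

One new equation produces the reciprocal of a positive quantity. For positive $f,g$, the identities
$$\chi(f):=f^2+f=\Bigl(\frac1f-\frac1{f+1}\Bigr)^{-1},\qquad 2fg=\chi(f+g)-\chi(f)-\chi(g)$$
give $fg$ using reciprocals of positive quantities only. General products follow by expansion. A quotient is computed as $f/g=fg\cdot(g^2)^{-1}$, where the new variable $y=(g^2)^{-1}$ is represented as $2y-y$. Each gate adds a bounded number of equations, and a bounded number of bits to the coefficients. ∎

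THEOREM 4.6. *The shifted LCP reduces to deciding the solvability of (2.3) with $M\in P_0$ and $w=e$.*

*Proof.* If $f$ is the value of a circuit, append the equation $y_0f=1$, $y_0>0$, to its chain. The result is solvable exactly when $f>0$. We may therefore use signs of circuits in what follows.

Let $[x^\circ;s^\circ]$ solve (4.1), and fix an index $j$. We must decide whether $x_j^\circ>0$.

*Step 1: a nearby weighted problem.* Put $\delta=\min\{1,\min_id_i/2\}$ and define $\theta$ by (2.4). Since $x^\circ$ has a circuit of polynomial length, the input length determines a polynomially bounded $m\ge1$ such that $\Lambda=2^{2^m}$ satisfies
$$\Lambda\ge\max\{\theta^{1-n},\ 2/\delta,\ \|d\|,\ 1+\|x^\circ\|\}$$
and every positive component of $x^\circ$ is at least $1/\Lambda$.

Let $0<\eta\le\Lambda^{-10}$. For $\tilde d$ in the box
$$\mathcal D=\{\tilde d:(1-\Lambda^{-7})d\le\tilde d\le d\},$$
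let $x=x[\tilde d]>0$ solve $xs=\eta e$, $s=Mx+\tilde dx+q$. This solution is unique, and it is continuous in $\tilde d$ by the implicit function theorem. With $u=x-x^\circ$ we have
$$u(s-s^\circ)\le\eta e,\qquad s-s^\circ=Mu+\tilde du+(\tilde d-d)x^\circ .$$
Since $\tilde d\ge\delta e$, the index from Lemma 2.5 satisfies $u_i^2/\Lambda\le\Lambda^{-10}+\Lambda^{-5}|u_i|$. Hence $|u_i|\le2\Lambda^{-4}$, and
$$\|x[\tilde d]-x^\circ\|\le2\Lambda^{-3}<1/(2\Lambda). \tag{4.2}$$

*Step 2: replacing the diagonal by a fractional linear function.* Construct circuits for numbers $r_i>0$ with $1\le d_ir_i^2\le1+\Lambda^{-8}$. For this, find a power of two with $1\le d_ir_i^2\le4$ by binary search on the exponent, and perform $O(m)$ Newton steps $r_i\leftarrow(r_i+1/(d_ir_i))/2$.

Next choose $N=2^{2^{m'}}$, with $m'$ polynomial, so that $\eta=N^{-2}$ satisfies $\eta\le\Lambda^{-10}$, and $\eta\Lambda<1-r_i$ whenever $r_i<1$. Define
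$$\Phi_i(\tilde d)=\frac1{r_i(r_i+\eta\,x_i[\tilde d])}.$$
We have $d_ir_i\le\sqrt{2\Lambda}\le\Lambda$ and $x_i[\tilde d]\le\Lambda$, so that $1\le d_i/\Phi_i\le1+2\Lambda^{-8}$. Thus $\Phi$ maps $\mathcal D$ into itself, and it has a fixed point $\tilde d$ by Brouwer's theorem. With $c=N^{-3}$, the vector $\xi=Nx[\tilde d]$ satisfies
$$\xi\Bigl(M\xi+\frac{\xi}{r(r+c\xi)}+Nq\Bigr)=e. \tag{4.3}$$

*Step 3: a $P_0$ problem with unit weights.* Put $b=(r-e)/c$. Let $\sigma_i=-1$ if $r_i<1$, and $\sigma_i=1$ otherwise. Consider the following system in positive vectors $\xi,y,h$:
$$\xi\,(M\xi+\sigma h-b/r+Nq)=e,\qquad y\,\sigma(\xi+b)=e,\qquad h\,(y+c\sigma)=e. \tag{4.4}$$
For the vector $\xi$ of Step 2 we have $\sigma(\xi+b)=N^3\sigma(\eta x[\tilde d]+r-e)>0$. The last two equations then give $y>0$ and
$$h=\frac{\sigma(\xi+b)}{r+c\xi}>0,\qquad \sigma h-\frac br=\frac{\xi}{r(r+c\xi)}.$$
By (4.3), the system (4.4) is solvable.

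Its matrix is a $P_0$-matrix. Indeed, add positive diagonal blocks $D_1,D_2,D_3$ to it and eliminate $y$ and $h$ from the equations of the kernel. What remains is
$$\bigl(M+D_1+(D_2D_3)^{-1}\bigr)\xi=0,$$
so the kernel is trivial. In particular, the solution of (4.4) is unique.

Finally, append the equation
$$y_0\bigl(\xi_j-N/(2\Lambda)\bigr)=1,\qquad y_0>0.$$
All circuit values occur in the resulting system only as constant terms, and we replace them by affine functions of a chain from Lemma 4.5. This gives a wCP with unit weights and data of polynomial length. Its matrix is block triangular with diagonal blocks in $P_0$, and so it lies in $P_0$. By (4.2), this wCP is solvable exactly when $x_j^\circ>0$. ∎

Recall that $\exists\mathbb R$ is the class of problems that many-one reduce in polynomial time to the existential theory of the reals.

THEOREM 4.7. *Deciding the solvability of (2.3) is $\exists\mathbb R$-complete. This remains true if $w\in\{0,1\}^n$ and $M$ is both strictly lower triangular and $w$-row sufficient.*

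*Proof.* Membership is clear. It is $\exists\mathbb R$-complete to decide whether a system $f_1>0,\dots,f_l>0$ of integer polynomial inequalities has a real solution (see [14]). Write its unknowns as $t_k-t_k'$.

Take the $t_k,t_k'$ as the first variables of (2.3), with zero weights, zero rows of $M$ and zero components of $q$. They are then arbitrary nonnegative numbers. Append a chain that evaluates the $f_j$, and then equations $z_jf_j=1$ with new variables $z_j>0$. The wCP so obtained is solvable exactly when the inequalities are, and its matrix is strictly lower triangular.

Let $[M^Ty;-y]$ be $w$-admissible. If $i$ were the largest index in $\mathcal W$ with $y_i\ne0$, then $(M^Ty)_i=0$, contradicting admissibility. Hence $y$ vanishes on $\mathcal W$. The other rows of $M$ are zero, so $M^Ty=0$. Thus $M$ is $w$-row sufficient. ∎

The remaining entry of the table is elementary.

PROPOSITION 4.8. *For $w=0$ and column sufficient $M$, deciding the solvability of (2.3) is polynomial-time Turing equivalent to solving $P$-matrix LCPs with binary data.*

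*Proof.* By Cramer's rule, the support $I$ of $x(\delta)$ is determined by the signs of polynomials in $\delta$ whose coefficients have polynomial length. It is therefore constant on $(0,\delta_0]$ for a computable $\delta_0$ of polynomial length, and one $P$-matrix LCP finds it. By Theorem 2.6, problem (2.3) is solvable exactly when it has a feasible point with $s_i=0$ on $I$ and $x_i=0$ off $I$. This is a linear program.

Conversely, given a $P$-matrix LCP, append a variable $x_0$ with a zero column and with $s_0=-x_j$. The new matrix is column sufficient, because nonpositive products force all the old components to vanish. The new problem is solvable exactly when $x_j=0$ in the solution of the old one. ∎

## 5. Conclusions

We showed that the appropriate notions of column and row sufficiency for a linear wCP depend on the support of the weight vector, and that for matrices both become $P_0$ when all weights are positive. On these classes strict feasibility no longer implies solvability. Deciding solvability is $\exists\mathbb R$-complete for $w$-row sufficient matrices when zero and positive weights may both occur. For $w$-column sufficient matrices it is equivalent to the shifted LCP, and unit weights are already the hardest case.

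We do not obtain a polynomial-time algorithm, and one would imply that both PosSLP and the $P$-matrix LCP can be solved in polynomial time. On the other hand, the $w$-column sufficient problem cannot be NP-hard, under reductions that respect the promise, unless $\mathrm{NP}\subseteq\mathrm{coNP}^{\mathrm{PosSLP}}$. If $P$-matrix LCPs can be solved with a number of arithmetic operations and comparisons polynomial in the dimension, then it is equivalent to PosSLP.
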